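\documentclass[abstract=true,10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2.5cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\C}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\HP}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[Theorem]{Example}
\newtheorem{remark}[Theorem]{Remark}

\title{On star squares of Archimedean copulas and star products of Extreme Value copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Lower semilinear copulas are closed under the star (or Markov) product, whereas Archimedean and Extreme Value copulas are not. We determine how much closure survives in these two classical families. Our main result, which needs no regularity assumption on the generator, says that the star square $A*A$ of a bivariate Archimedean copula $A$ is Archimedean if, and only if, $A$ is the product copula $\Pi$ or belongs to one exceptional one-parameter family. This family is generated by the exponential integral and connects the lower Fr\'echet--Hoeffding bound with $\Pi$. Its third and fourth star powers are not Archimedean, so $\{\Pi\}$ is the only non-empty family of Archimedean copulas that is closed under the star product.\\
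For Extreme Value copulas we treat arbitrary pairs and show that $A*B$ is an Extreme Value copula exactly when $A$ or the transpose of $B$ is the Marshall--Olkin copula of a max-autoregressive step. Hence there are precisely two maximal star-closed families of Extreme Value copulas, each with a single parameter.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords }} Copula, Archimedean copula, Extreme Value copula, Markov product, Markov kernel, conformal map}

\section{Introduction}

Every bivariate copula $A$ defines a stationary Markov chain, and by Darsow et al.\ \cite{DNO} the copula of two observations $j$ steps apart is the star power $A^{*j}=A*\cdots*A$. A family closed under the star product (star-closed, for short) therefore yields time series models which keep their form when the series is observed less often. The Gauss and the Fr\'echet copulas are the standard examples. Maislinger and Trutschnig \cite{MT} found one that is indexed by a univariate function, the lower semilinear copulas. (The conjecture on concordance in the second part of their paper has since been proved in \cite{FLS}.)

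They contrasted their theorem with the two best known families indexed by a univariate function, the Archimedean and the Extreme Value copulas, neither of which is star-closed. In the Archimedean case their counterexample is $W*W=M$, where $W$ and $M$ are the Fr\'echet--Hoeffding bounds. This leaves open what the failure amounts to. The copula $M$ is a uniform limit of Archimedean copulas, and one counterexample does not exclude large star-closed subfamilies. So we ask: \emph{for which Archimedean or Extreme Value copulas is the copula at lag two of the same type, and which subfamilies are star-closed?}

The closest earlier results concern joint distributions of three or more observations. Lager{\aa}s \cite{La} showed that a Markov chain of length three whose \emph{trivariate} copula is Archimedean has independent components. That hypothesis gives all three pairs the same generator, whereas in our question the generator may change with the lag. Dombry and Eyi-Minko \cite{DE} proved that a stationary max-stable process with the Markov property is max-autoregressive of order one, up to time reversal. They assume that \emph{all} finite-dimensional distributions are max-stable. On the bivariate level, Fuchs and Wang \cite{FW} recently noted that neither class is closed under $A\mapsto A^t*A$, the transformation behind Chatterjee's rank correlation (see \cite{Fu}), and that they know of no closed form for this product in either class. We are not aware of any description of the cases in which the product stays in the class.

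In view of \cite{La} one might expect the product copula $\Pi$ to be the only Archimedean copula with Archimedean square. This is false. Writing $E_1(t)=\int_t^\infty s^{-1}e^{-s}\,ds$ for the exponential integral, let $A_c$ be the Archimedean copula with generator
\begin{equation}\label{psic}
\psi_c(x)=\frac{E_1(ce^x)}{E_1(c)},\qquad c>0 .
\end{equation}
Our main result (Theorem \ref{main}) states that, for every bivariate Archimedean copula $A$, strict or not,
$$
A*A \text{ is Archimedean}\quad\Longleftrightarrow\quad A=\Pi\ \text{ or }\ A=A_c \text{ for some } c>0 .
$$
It is a counterpart for the star square of Frank's theorem \cite{Fr}, which singles out one family when passing to the survival copula. Since $A_c\to W$ as $c\to0$, the identity $W*W=M$ is the boundary case of the only non-trivial family for which squaring works. The exception does not extend to higher powers. As a consequence, a stationary Markov process with continuous marginal distribution cannot have Archimedean copulas at the lags $t,2t,3t$ unless the copula at lag $t$ is $\Pi$.

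For Extreme Value copulas a short argument settles all pairs. The product $A*B$ is an Extreme Value copula if, and only if, $A$ or $B^t$ equals $\min\{u,u^{1-\alpha}v\}$ for some $\alpha\in[0,1]$ (Theorem \ref{ev}). This is the dichotomy of \cite[Proposition 5]{DE}, obtained from the bivariate margins alone. For two \emph{different} Archimedean factors we do not have a classification, see Remark \ref{open}.

The proof of the main result compares the generators of $A$ and $A*A$. A star square of a symmetric copula is a positive semidefinite kernel, and this forces the change of variable between the two generators to extend to a conformal map of a half-plane. If a certain hazard rate is unbounded, an asymptotic argument leads to $A_c$. If it is bounded, the image of the half-plane turns out to be the plane with either one slit or a periodic row of slits, and both shapes can be excluded.

Section 2 fixes notation and lists the classical facts we use. Section 3 studies the copulas $A_c$. Section 4 proves the main result and its consequences, and Section 5 deals with Extreme Value copulas.

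\section{Notation and preliminaries}

We write $\C$ for the set of bivariate copulas, $A^t$ for the transpose of $A\in\C$ and $K_A$ for its Markov kernel, so that $K_A(u,[0,v])=\partial_1A(u,v)$ for almost every $u$. The star product of $A,B\in\C$ is the copula
\begin{equation}\label{star}
(A*B)(u,v)=\int_0^1 K_{A^t}(s,[0,u])\,K_B(s,[0,v])\,ds .
\end{equation}
General background can be found in \cite{DS,Ne}.

A \emph{generator} is a continuous, convex, non-increasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. Put $x_\psi=\inf\{x:\psi(x)=0\}\in(0,\infty]$. Then $\psi$ maps $[0,x_\psi)$ homeomorphically onto $(0,1]$. A copula $A$ is \emph{Archimedean} if there is a generator with
$$
A(\psi(x),\psi(y))=\psi(x+y),\qquad x,y\ge0,
$$
and every generator defines a copula in this way (see \cite{MN}). For $a>0$ the generators $\psi$ and $\psi(a\,\cdot)$ give the same copula.

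A copula $A$ is an \emph{Extreme Value} (EV) copula if $A(e^{-x},e^{-y})=e^{-\ell_A(x,y)}$, where $\ell_A$ is convex, homogeneous of degree one and satisfies $\max\{x,y\}\le\ell_A(x,y)\le x+y$. Examples are the Marshall--Olkin copulas $M_{\alpha,\beta}(u,v)=\min\{u^{1-\alpha}v,uv^{1-\beta}\}$ with $\alpha,\beta\in[0,1]$.

Besides the implicit function theorem in complex Banach spaces (see \cite[Chapter X]{Di}) we need four classical facts.
\begin{itemize}
\item[(F1)] If $\chi:[0,\infty)\to\mathbb R$ is bounded and continuous and the kernel $\chi(z+z')$ is positive semidefinite, then $\chi$ is the Laplace transform of a finite measure on $[0,\infty)$ (Bernstein--Widder, see \cite[Section 4.4]{BCR}).
\item[(F2)] If the Laplace transform of a positive measure has a finite abscissa of convergence, then it has no holomorphic continuation to a neighbourhood of this real point (Landau, see \cite[Chapter II, Theorem 5b]{Wi}).
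\item[(F3)] If $p$ is holomorphic on $\{\Re z>z_0\}$ with $\Re p>0$, then $|p'(z)|\le\Re p(z)/(\Re z-z_0)$ (Schwarz--Pick).
\item[(F4)] Let $g$ map a domain $\Omega$ conformally onto a half-plane $\HP$. The image of a curve in $\Omega$ ending at a point of $\partial\Omega$ ends at a point of $\partial\HP\cup\{\infty\}$, and curves with different endpoints have images with different endpoints (see \cite[Proposition 2.14]{Po}).
\end{itemize}

\section{Markov kernels of Archimedean copulas and an exceptional family}

Let $A$ be Archimedean with generator $\psi$, and let $m$ denote minus the right derivative of $\psi$. Then $m$ is a non-increasing probability density on $(0,\infty)$, positive exactly on $(0,x_\psi)$. Differentiating the defining identity gives, for fixed $x\ge0$ and almost every $y\in(0,x_\psi)$, the well-known formula
$$
K_A(\psi(y),[0,\psi(x)])=\frac{m(x+y)}{m(y)}=:h_x(y).
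$$
Substituting $s=\psi(y)$ in (\ref{star}) we obtain, for every $B\in\C$,
\begin{align}
(A*B)(\psi(x),v)&=\int_0^{x_\psi}m(x+y)\,K_B(\psi(y),[0,v])\,dy,\label{AB}\\
(A*A)(\psi(x),\psi(x'))&=\int_0^{x_\psi}\frac{m(x+y)\,m(x'+y)}{m(y)}\,dy.\label{AA}
\end{align}

\begin{example}\label{exAc}
For the function $\psi_c$ in (\ref{psic}) we have $m(x)=\exp(-ce^x)/E_1(c)$. This is decreasing, so $\psi_c$ is a generator. If $(X,Y)$ has survival function $\psi_c(x+y)$, then $(e^X-1,e^Y-1)$ has a density proportional to $e^{-c(s+t+st)}$ on $(0,\infty)^2$. Thus $A_c$ is the survival copula of the distribution with exponential conditionals introduced by Arnold and Strauss \cite{AS}.

The standard asymptotics of $E_1$ give $\psi_c(x\log(1/c))\to\max\{1-x,0\}$ as $c\to0$ and $\psi_c(x/c)\to e^{-x}$ as $c\to\infty$. Hence $A_c\to W$ and $A_c\to\Pi$, respectively.
\end{example}

In a Markov chain with the above transitions, the two neighbours of an observation are conditionally independent and exponential with a common rate. This is the frailty construction of Archimedean copulas \cite{MO}, which explains the first assertion below.

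\begin{Theorem}\label{exceptional}
For every $c>0$ the following holds:
\begin{enumerate}
\item $A_c*A_c$ is Archimedean with generator $\chi_c(z)=E_1(c+z)/E_1(c)$.
\item $A_c(u,u)<u^2<(A_c*A_c)(u,u)$ for all $u\in(0,1)$.
\item $A_c^{*3}$ is not Archimedean.
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $s=e^x$, $t=e^{x'}$ and $w=e^y$. By (\ref{AA}),
$$
(A_c*A_c)(\psi_c(x),\psi_c(x'))=\frac1{E_1(c)}\int_1^\infty e^{-cw(s+t-1)}\frac{dw}{w}=\chi_c\big(c(s-1)+c(t-1)\big).
$$
Since $\chi_c$ is a generator and $\psi_c(x)=\chi_c(c(s-1))$, the first assertion follows.

For $x>0$ the function $h_x(y)=\exp(-ce^y(e^x-1))$ is strictly decreasing. Its $m$-weighted mean is $\psi_c(x)$ over $(0,\infty)$ and $\psi_c(2x)/\psi_c(x)$ over $(x,\infty)$. Therefore $\psi_c(2x)<\psi_c(x)^2<\int h_x^2\,m\,dy$, which is the second assertion.

Differentiating the first display gives $K_{A_c*A_c}(\psi_c(y),[0,\psi_c(x')])=e^{-c(t-1)}w/(w+t-1)$, so (\ref{AB}) yields
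$$
T(s,t):=A_c^{*3}(\psi_c(x),\psi_c(x'))=e^{c(s-1)(t-1)}\,\frac{E_1(cst)}{E_1(c)} .
$$
Using $e^vE_1(v)=\int_0^\infty e^{-u}(v+u)^{-1}du$ we find $\partial_s\log T=-c-\vartheta(cst)/s$, where
$$
\vartheta(v)=\frac{\int_0^\infty e^{-u}\,v\,(v+u)^{-2}\,du}{\int_0^\infty e^{-u}(v+u)^{-1}\,du}\in(0,1),\qquad\lim_{v\to\infty}\vartheta(v)=1 .
$$
Suppose that $A_c^{*3}$ is Archimedean, and let $\varphi$ be the inverse of its generator. Then $\varphi(T(s,t))=f(s)+f(t)$ for some function $f$. Outside a countable set $\varphi$ has a negative derivative, so almost everywhere
$$
R(s,t):=\frac{c+\vartheta(cst)/s}{c+\vartheta(cst)/t}=\frac{f'(s)}{f'(t)} .
$$
By continuity, $R(s,t)R(t,t')=R(s,t')$ for all $s,t,t'>1$. Letting $t'\to\infty$ gives $R(s,t)(c+1/t)=c+1/s$, that is, $(1-\vartheta(cst))(1/s-1/t)=0$. This is false for $s\ne t$.
\end{proof}

\section{The star square of Archimedean copulas}

We now show that there are no further exceptions.

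\begin{Theorem}\label{main}
The following two conditions are equivalent for a bivariate Archimedean copula $A$:
\begin{enumerate}
\item $A*A$ is Archimedean.
\item $A=\Pi$, or $A=A_c$ for some $c>0$.
\end{enumerate}
\end{Theorem}

By Theorem \ref{exceptional} the second condition implies the first. For the converse we fix, throughout Sections \ref{s41}--\ref{s43}, an Archimedean copula $A\ne\Pi$ with generator $\psi$ such that $A*A$ is Archimedean with generator $\chi$.

\subsection{Analyticity of the generators}\label{s41}

Let $\Hs$ be the complex Hilbert space $L^2((0,x_\psi),dy/m(y))$. For $0\le x<x_\psi$ put $k_x=m(x+\cdot)\in\Hs$. Since $\|k_0\|=1$, every $f\in\Hs$ satisfies $\int|f|\,dy\le\|f\|$. The function $g=\chi^{-1}\circ\psi$ is an increasing homeomorphism from $[0,x_\psi)$ onto $[0,x_\chi)$, and by (\ref{AA}) our assumption reads
\begin{equation}\label{basic}
\langle k_x,k_{x'}\rangle=\chi(g(x)+g(x')).
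\end{equation}

\begin{Lemma}\label{laplace}
There is a probability measure $\mu$ on $(0,\infty)$, not a point mass, with $\chi(z)=\int e^{-zw}\,d\mu(w)$.
\end{Lemma}

\begin{proof}
We have $\chi(2g(x))=\|k_x\|^2>0$ for all $x<x_\psi$, so $x_\chi=\infty$. By (\ref{basic}) the kernel $\chi(z+z')$ is positive semidefinite, and (F1) provides $\mu$. It has no mass at $0$ because $\chi(\infty)=0$. If $\mu$ were a point mass, then $\langle k_x,k_{x'}\rangle=\psi(x)\psi(x')$ and hence $\|k_x-\psi(x)k_0\|=0$. Integrating over $(y,x_\psi)$ would give $\psi(x+y)=\psi(x)\psi(y)$, that is, $A=\Pi$.
\end{proof}

Put
$$
\sigma=\sup\Big\{s\ge0:\int e^{sw}d\mu(w)<\infty\Big\},\qquad\HP=\{z\in\mathbb C:\Re z>-\sigma/2\},\qquad n=-\chi' .
$$
The function $\chi$ is holomorphic on $\{\Re z>-\sigma\}$ and continuous on the closure of $\HP$. The exponentials $w\mapsto e^{-zw}$, $z>0$, span a dense subspace of $L^2(\mu)$. By (\ref{basic}) there is therefore a linear isometry $J:L^2(\mu)\to\Hs$ sending $e^{-g(x)\,\cdot}$ to $k_x$. Its range $\Hs_0$ is the closed span of $\{k_x:0<x<x_\psi\}$. The map
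$$
\kappa:\HP\to\Hs_0,\qquad\kappa(z)=J(e^{-z\,\cdot}),
$$
is holomorphic, $\kappa'$ vanishes nowhere, and
\begin{equation}\label{kappa}
\kappa(g(x))=k_x\quad(0<x<x_\psi),\qquad\langle\kappa(z),\kappa(z')\rangle=\chi(z+\overline{z'}).
\end{equation}

\begin{Lemma}\label{field}
We have $x_\psi=\infty$ and $\sigma<\infty$. There is a non-constant holomorphic function $p$ on $\HP$ with $\Re p>0$ such that
\begin{equation}\label{ode}
g'=p\circ g,\qquad m=(np)\circ g\qquad\text{on }(0,\infty).
\end{equation}
Moreover, for $z\in\HP$ the function $y\mapsto\kappa(z)(y)$ is locally absolutely continuous with derivative $p(z)\kappa'(z)$.
\end{Lemma}

\begin{proof}
For a real test function $\eta\in C_c^\infty(0,x_\psi)$ the function $F_\eta(z)=\int\kappa(z)\eta\,dy=\langle\kappa(z),\eta m\rangle$ is holomorphic on $\HP$. If $x_\psi<\infty$, then $F_\eta(g(x))=0$ for $x$ close to $x_\psi$. This gives $F_\eta\equiv0$ for all $\eta$ and $\kappa\equiv0$, which is absurd. So $x_\psi=\infty$.

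The function $F_\eta(g(x))=\int m(t)\eta(t-x)\,dt$ is continuously differentiable in $x>0$, with derivative $-F_{\eta'}(g(x))$. For every $z\in\HP$ there is an $\eta$ with $F_\eta'(z)\ne0$, because $\kappa'(z)\ne0$. By the inverse function theorem $g$ is continuously differentiable on $(0,\infty)$, and for all $\eta$
$$
F_\eta'(g(x))\,g'(x)=-F_{\eta'}(g(x)).
$$
Hence $F_{\eta_1'}F_{\eta_2}'=F_{\eta_2'}F_{\eta_1}'$ on $(0,\infty)$, and therefore on $\HP$. So the quotients $-F_{\eta'}/F_\eta'$ define a single holomorphic function $p$ on $\HP$, and $pF_\eta'=-F_{\eta'}$ for all $\eta$. This says that $\kappa(z)$ has the distributional derivative $p(z)\kappa'(z)$. It also gives $g'=p\circ g$, and differentiating $\psi=\chi\circ g$ completes (\ref{ode}). In particular $p>0$ on $(0,\infty)$, and $g$ and $m$ are real analytic there.

Fix $z\in\HP$ and write $f=\kappa(z)$. As $m$ is non-increasing, $(|f|^2/m)'\ge2\Re(f'\overline f)/m$. The function $|f|^2/m$ is integrable, so it tends to $0$ along some sequence $y_j\to\infty$. Integrating over $[1/j,y_j]$ and passing to the limit we obtain
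$$
0\ge\Re\langle f',f\rangle=-n(2\Re z)\,\Re p(z).
$$
Thus $\Re p\ge0$, and $\Re p>0$ by the minimum principle.

Suppose that $p$ is constant. After rescaling $\chi$ we have $g(x)=x$ and $m=n$. Then (\ref{basic}) becomes
$$
\iint e^{-xw-x'w'}\,ww'\Big(\int_0^\infty\frac{e^{-(w+w')y}}{m(y)}\,dy\Big)d\mu(w)\,d\mu(w')=\int e^{-(x+x')w}\,d\mu(w).
$$
By uniqueness of Laplace transforms $\mu\otimes\mu$ is concentrated on the diagonal, contradicting Lemma \ref{laplace}. So $p$ is not constant, and Liouville's theorem applied to $e^{-p}$ shows $\sigma<\infty$.
\end{proof}

Being analytic, non-increasing and integrable, $m$ is strictly decreasing on $(0,\infty)$. We denote its logarithmic rate of decrease by $r=-m'/m\ge0$.

\begin{Lemma}\label{finite}
The limit $m_0=m(0+)$ is finite.
\end{Lemma}

\begin{proof}
Put $\varrho_x=(1-h_x)/g(x)\ge0$. For every $x'>0$, equation (\ref{basic}) gives
$$
\int_0^\infty m(x'+y)\varrho_x(y)\,dy=\frac{\chi(g(x'))-\chi(g(x')+g(x))}{g(x)}\longrightarrow n(g(x'))\qquad(x\to0).
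$$
Suppose $m_0=\infty$, so that $\int_0^1r\,dy=\infty$. Since $(1-h_x)/x\to r$ pointwise, Fatou's lemma shows that the left-hand side multiplied by $g(x)/x$ tends to infinity. Hence $g(x)/x\to\infty$, and for each $\delta>0$
$$
\int_\delta^\infty m(x'+y)\varrho_x(y)\,dy\le\frac1{g(x)}\int_\delta^\infty\big(m(y)-m(x+y)\big)dy\le\frac{x\,m(\delta)}{g(x)}\longrightarrow0 .
$$
As $m$ is decreasing, it follows that for all $x',x''>0$
$$
\frac{n(g(x'))}{m(x')}\le\liminf_{x\to0}\int_0^\delta\varrho_x\,dy\le\frac{n(g(x''))}{m(x''+\delta)} .
$$
Letting $\delta\to0$ we see that $(n\circ g)/m=1/(p\circ g)$ is constant, contrary to Lemma \ref{field}.
\end{proof}

So $m(0)=m_0$, and for $x>0$ the function $h_x:[0,\infty)\to(0,1)$ is absolutely continuous on compact intervals.

For $z>0$ let $\nu_z$ be the probability measure $we^{-zw}d\mu(w)/n(z)$. Its mean $q(z)=-n'(z)/n(z)$ is positive and non-increasing in $z$. As $z\to\infty$, $\nu_z$ converges weakly to the point mass at $\gamma=\inf\operatorname{supp}\mu\ge0$. By (F3) we have $|p'(z)|\le p(z)/z$ for $z>0$, so $p(z)/z$ is non-increasing. Together with (\ref{ode}) this gives
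\begin{equation}\label{hazard}
r=(pq-p')\circ g,\qquad(\log p\circ g)'=p'\circ g,\qquad|p'|\le L:=p(1)\ \text{ on }[1,\infty).
\end{equation}
For $x>0$ let $Y_x$ be a random variable with $\mathbb P(Y_x>y)=m(x+y)/m(x)$, that is, with hazard rate $r(x+\cdot)$. Pairing the identity $m'(x+\cdot)=p(z)\kappa'(z)$ with $k_{x'}$ and dividing by $-m(x)$, we obtain
\begin{equation}\label{cond}
\E\,h_{x'}(Y_x)=\frac{n(z+z')}{n(z)}=\int e^{-z'w}\,d\nu_z(w),\qquad z=g(x),\ z'=g(x').
\end{equation}
The proof now splits according to whether $pq$ is bounded on $[1,\infty)$.

\subsection{Unbounded hazard rate}\label{s42}

\begin{Lemma}\label{unbounded}
If $pq$ is unbounded on $[1,\infty)$, then $A=A_c$ for some $c>0$.
\end{Lemma}

\begin{proof}
Choose $x_j\to\infty$ with $(pq)(g(x_j+1))\to\infty$. By (\ref{hazard}) and the monotonicity of $q$, for large $j$ we have
$$
r\ge e^{-L}(pq)(g(x_j+1))-L\qquad\text{on }[x_j,x_j+1].
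$$
So $Y_{x_j}\to0$ in probability, and (\ref{cond}) yields $m(x')/m_0=e^{-\gamma g(x')}$ for all $x'>0$. Consequently
$$
\gamma>0,\qquad r=\gamma\,p\circ g,\qquad p(z)=\frac{m_0}{e^{\gamma z}n(z)}\quad(z>0).
$$
The last formula shows that $p$ is non-decreasing on $(0,\infty)$, so $g$ is convex. Since $q$ is bounded on $[1,\infty)$, we also have $p(z)\to\infty$.

Fix $x'>0$ and put $z'=g(x')$ and $D(y)=g(x'+y)-g(x')-g(y)\ge0$. Then $h_{x'}=e^{-\gamma z'}e^{-\gamma D}$, and (\ref{cond}) can be rewritten as
\begin{equation}\label{second}
\gamma\,p(z)\Big(1-\frac{p(z)}{p(z+z')}\Big)=\E\Big[r(x)Y_x\cdot\frac{1-e^{-\gamma D(Y_x)}}{Y_x}\Big].
\end{equation}
The function $(1-e^{-\gamma D(y)})/y$ is bounded and tends to $\gamma(p(z')-p(0+))$ as $y\to0$. For large $x$ we have $r(x)\le r(x+y)\le r(x)e^{Ly}$, and $r(x)\to\infty$. Hence $r(x)Y_x$ is stochastically dominated by a standard exponential variable and converges to it in distribution. So both sides of (\ref{second}) tend to $\gamma(p(z')-p(0+))$. As $p(z)\to\infty$, this forces $p(z)/p(z+z')\to1$, and therefore
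$$
\lim_{z\to\infty}\big(p(z+z')-p(z)\big)=p(z')-p(0+).
$$
The left-hand side is additive in $z'$, so $p(z)=b+az$ with $a>0$. The integral $\int_0^{g(x)}dz/p(z)=x$ is finite, whence $b>0$ and $g(x)=\frac ba(e^{ax}-1)$. Thus $m(x)$ is proportional to $\exp(-ce^{ax})$ with $c=\gamma b/a$, which means $\psi(x)=\psi_c(ax)$.
\end{proof}

\subsection{Bounded hazard rate}\label{s43}

In this subsection we assume that $pq$ is bounded on $[1,\infty)$ and derive a contradiction. By (\ref{hazard}), $r$ is bounded near infinity. In view of Lemma \ref{finite} this gives
\begin{equation}\label{shift}
\sup_{y\ge0}\frac{m(y)}{m(y+\varepsilon)}<\infty\qquad\text{for every }\varepsilon>0 .
\end{equation}
Let $\zeta$ be the primitive of $1/p$ on $\HP$ that coincides with $g^{-1}$ on $(0,\infty)$. It is injective, because $\HP$ is convex and $\Re\zeta'>0$. The domain $\Omega=\zeta(\HP)$ contains $(0,\infty)$ and is symmetric with respect to the real axis. We extend $g$, $\psi$ and $m$ holomorphically to $\Omega$ by
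$$
g=\zeta^{-1},\qquad\psi=\chi\circ g,\qquad m=-\psi'=(np)\circ g .
$$
In the theory of holomorphic semigroups $\zeta$ is the Koenigs function of the vector field $p$, and the first assertion of the next lemma is standard there (see \cite{BP}).

\begin{Lemma}\label{domain}
For all $\xi\in\Omega$ and $s\ge0$ we have $\xi+s\in\Omega$, and $k_\xi:=\kappa(g(\xi))$ equals $m(\xi+\cdot)$. Moreover, $\Omega$ meets every horizontal line.
\end{Lemma}

\begin{proof}
Let $z(s)$ be the maximal solution of $\dot z=p(z)$ with $z(0)=g(\xi)$, and put $d=\Re z+\sigma/2$. Then $d$ increases, and by (F3) the quotient $|p(z)|/d$ does not. So $|\dot z|\le Cd$, and $z$ stays in a compact subset of $\HP$ on bounded time intervals. Hence it exists for all $s\ge0$, and $\xi+s=\zeta(z(s))\in\Omega$. For every test function $\eta$, both $F_\eta(g(\xi))$ and $\int m(\xi+y)\eta(y)\,dy$ are holomorphic on $\Omega$, and they agree on $(0,\infty)$. This proves $k_\xi=m(\xi+\cdot)$.

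If $\Omega$ misses a horizontal line, then by symmetry $\Im\zeta$ is bounded. The gradient estimate for harmonic functions gives $1/p(z)=|\zeta'(z)|\le C/z$ for $z>0$. So $g'\ge g/C$, and $g'$ grows at least exponentially. With $c_1=\min_{[0,1]}(1-h_1)>0$, equation (\ref{cond}) shows that for large $x$
$$
c_1\Big(1-\frac{m(x+1)}{m(x)}\Big)\le1-\E\,h_1(Y_x)\le g(1)\,q(g(x))\le\frac{C'}{g'(x)} .
$$
Therefore $\prod_{j\ge1}m(j+1)/m(j)>0$, which is impossible since $m$ is integrable.
\end{proof}

Call $\xi_*\notin\Omega$ a \emph{tip} if $\xi_*+(0,\infty)\subseteq\Omega$. By Lemma \ref{domain}, $\mathbb C\setminus\Omega$ is the union of the half-lines $\xi_*+(-\infty,0]$ over all tips. At least one tip exists, since $\Omega$ is conformally equivalent to a half-plane. By (F4) every tip has a \emph{landing point}
$$
z_*=\lim_{s\downarrow0}g(\xi_*+s)\in\partial\HP\cup\{\infty\},
$$
and different tips have different landing points.

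The next lemma is the key step. Unless $z_*$ is very special, equation (\ref{basic}) can be solved as a Volterra equation to the left of the tip, and this continues $\chi$ across its singularity.

\begin{Lemma}\label{key}
If a tip has a finite landing point $z_*$, then there is a constant $c_*\ne0$ with
$$
p(z)=c_*\,\frac{n(z+z_*)}{n(z)}\qquad\text{for all }z>0 .
$$
\end{Lemma}

\begin{proof}
By (\ref{ode}) it suffices to show that $n(z_*+g(x))/m(x)$ does not depend on $x>0$. The constant cannot be zero, because $n$ does not vanish on a half-line. Suppose that the quotient takes different values at $x_1,x_2>0$. Put $z_i=g(x_i)$ and $f_i=h_{x_i}$. Since $f_i(0)=m(x_i)/m_0$, the matrix
$$
N(z)=\begin{pmatrix}n(z+z_1)&f_1(0)\\ n(z+z_2)&f_2(0)\end{pmatrix}
$$
is invertible at $z=z_*$.

\emph{Step 1: a Volterra system.} For $\xi\in\Omega$, equation (\ref{kappa}) gives $\chi(g(\xi)+z_i)=\int_0^\infty m(\xi+y)f_i(y)\,dy$. Write $\xi=b-t$ with $t\ge0$, split the integral at $y=t$ and integrate by parts on $[0,t]$. This yields
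\begin{equation}\label{volterra}
\chi(g(b-t)+z_i)-f_i(0)\psi(b-t)-\int_0^t\psi(b-t+y)f_i'(y)\,dy=Q_i(b)(t),
\end{equation}
where
$$
Q_i(b)(t)=\int_0^\infty k_b(y)f_i(t+y)\,dy-\psi(b)f_i(t).
$$
Let $\varepsilon>0$ and let $X$ be the Banach space of continuous complex functions on $[0,\varepsilon]$. The map $Q_i:\Omega\to X$ is holomorphic, since $b\mapsto k_b$ is holomorphic into $\Hs\subseteq L^1$ and $f_i$ is bounded and continuous.

Let $\xi_*$ be the tip and put $b_0=\xi_*+\varepsilon$. Define $Z^0,U^0\in X$ by $Z^0(t)=g(b_0-t)$ for $t<\varepsilon$, $Z^0(\varepsilon)=z_*$, and $U^0=\chi\circ Z^0$. Consider
$$
\mathcal F(b,Z,U)(t)=\Big(\chi(Z(t)+z_i)-f_i(0)U(t)-\int_0^tU(t-y)f_i'(y)\,dy-Q_i(b)(t)\Big)_{i=1,2}.
$$
Because $\Re Z^0+z_i\ge z_i-\sigma/2>-\sigma$, this defines a holomorphic map from a neighbourhood of $(b_0,Z^0,U^0)$ in $\mathbb C\times X^2$ to $X^2$. By (\ref{volterra}) it vanishes at that point. Its derivative with respect to $(Z,U)$ there is multiplication by $-N(Z^0(\cdot))$ plus an operator of norm at most $\sum_i\int_0^\varepsilon|f_i'|\,dy$. As $\varepsilon\to0$, this norm tends to $0$ and $\sup_t|Z^0(t)-z_*|\to0$. We fix $\varepsilon$ so small that the derivative is invertible.

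The implicit function theorem gives a disc $\Delta\subseteq\Omega$ around $b_0$ and a holomorphic map $b\mapsto(Z_b,U_b)$ on $\Delta$ which describes all zeros of $\mathcal F$ near $(b_0,Z^0,U^0)$. For $b=b_0+s$ with $s>0$, the pair $(g(b-\cdot),\psi(b-\cdot))$ is a zero by (\ref{volterra}), and it converges uniformly to $(Z^0,U^0)$ as $s\downarrow0$. So it equals $(Z_b,U_b)$ for small $s$.

\emph{Step 2: continuation of $k_\xi$.} For $b\in\Delta$ put $G(b)=Z_b(\varepsilon)$ and
$$
V(b)(y)=\begin{cases}-(\partial_bU_b)(\varepsilon-y)&\text{if }0<y\le\varepsilon,\\ k_b(y-\varepsilon)&\text{if }y>\varepsilon.\end{cases}
$$
By (\ref{shift}) the right shift by $\varepsilon$ is bounded on $\Hs$, so $V:\Delta\to\Hs$ is holomorphic. We have $G(b_0)=z_*$ and, for small $s>0$,
\begin{equation}\label{ray}
G(b_0+s)=g(\xi_*+s),\qquad V(b_0+s)=m(\xi_*+s+\cdot)=\kappa(G(b_0+s)).
\end{equation}
Differentiating in $s$ and letting $s\downarrow0$ shows that $V'(b_0)=m'(\xi_*+\cdot)$ lies in $\Hs_0$ and that
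$$
\langle V'(b_0),k_x\rangle=-n(z_*+g(x))\,G'(b_0)\qquad(x>0).
$$
Since $m$ is holomorphic and not constant, $V'(b_0)\ne0$. As the $k_x$ span $\Hs_0$, we conclude that $G'(b_0)\ne0$.

\emph{Step 3: continuation of $\chi$.} By (\ref{kappa}), (\ref{ray}) and continuity,
$$
\langle V(b),V(b_0)\rangle=\chi(G(b)+\overline{z_*})\qquad\text{for }b=b_0+s,\ s>0\text{ small}.
$$
The left-hand side is holomorphic in $b\in\Delta$. The map $b\mapsto G(b)+\overline{z_*}$ sends a neighbourhood of $b_0$ conformally onto a disc centred at $z_*+\overline{z_*}=-\sigma$. We thus obtain a holomorphic function on this disc which agrees with $\chi$ on an arc in $\{\Re z>-\sigma\}$, and hence on the right half of the disc. This contradicts (F2).
\end{proof}

\begin{Lemma}\label{bounded}
The function $pq$ cannot be bounded on $[1,\infty)$.
\end{Lemma}

\begin{proof}
We keep the assumption of this subsection. Let $\Lambda$ be the set of all $t\in\mathbb R$ for which $e^{itw}$ is constant for $\mu$-almost every $w$. It is a closed subgroup of $\mathbb R$, and $\Lambda\ne\mathbb R$ by Lemma \ref{laplace}. If $z_*$ and $z_{**}$ are finite landing points, then $n(\cdot+z_*)$ and $n(\cdot+z_{**})$ are proportional by Lemma \ref{key}. Uniqueness of Laplace transforms gives
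\begin{equation}\label{congruent}
z_*-z_{**}\in i\Lambda .
\end{equation}

(i) \emph{The case $\Lambda=\{0\}$.} The conjugate of a tip is a tip with the conjugate landing point. The two landing points are either both $\infty$ or, by (\ref{congruent}), equal. So every tip is real, and $\Omega=\mathbb C\setminus(-\infty,\xi_*]$. Now $\sqrt{\zeta-\xi_*}$ maps $\HP$ conformally onto the right half-plane and is increasing on the real axis. Hence it equals $a(z+\sigma/2)$ for some $a>0$. It follows that $z_*=-\sigma/2$ and that $p(z)=1/\zeta'(z)\to0$ as $z\to\infty$. But $n$ is decreasing, so Lemma \ref{key} gives $p(z)\ge|c_*|>0$, a contradiction.

(ii) \emph{The case $\Lambda\ne\{0\}$.} Rescaling the generators affects neither the copulas nor the boundedness of $pq$ near infinity. We rescale $\chi$ so that $\Lambda=2\pi\mathbb Z$. Then $\mu$ is concentrated on $\{\gamma,\gamma+1,\dots\}$, with $\gamma>0$ and $\mu(\{\gamma\})>0$. Since $\kappa(z+2\pi i)=e^{-2\pi i\gamma}\kappa(z)$, the function $p$ is $2\pi i$-periodic. So $p(z)=P(e^{-z})$ with $P$ holomorphic on a punctured disc. As $\Re P>0$, the singularity is removable and $P(0)>0$. We rescale $\psi$ so that $P(0)=1$. Then $\zeta(z)-z$ is a holomorphic function of $e^{-z}$ on the full disc, and in particular $\zeta(z+2\pi i)=\zeta(z)+2\pi i$.

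We first determine $\zeta$. If $\xi_*$ is a tip with landing point $z_*$, then $\xi_*+2\pi ij$ is a tip with landing point $z_*+2\pi ij$ for every $j\in\mathbb Z$. Different tips have different landing points, so no landing point is $\infty$, and by (\ref{congruent}) there are no other tips. Hence
$$
\mathbb C\setminus\Omega=\xi_*+2\pi i\mathbb Z+(-\infty,0].
$$
It follows that $e^{\xi_*-\zeta(z)}$, regarded as a function of $s=e^{-z-\sigma/2}$, extends to a conformal map of the unit disc onto $\mathbb C\setminus[1,\infty)$ fixing $0$. Such a map has the form $4\omega s/(1+\omega s)^2$ with $|\omega|=1$. Logarithmic differentiation gives $\zeta'=(1-\omega s)/(1+\omega s)$. With $\theta=e^{\xi_*}\ne0$ we obtain
$$
(\zeta')^2=1-\theta e^{-\zeta},\qquad\zeta''=\tfrac\theta2e^{-\zeta}.
$$
In the variable $x=\zeta(z)$ the operator $\partial_z^2$ is therefore $\mathcal L=(1-\theta e^{-x})\partial_x^2+\frac\theta2e^{-x}\partial_x$, and
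\begin{equation}\label{L}
\mathcal Le^{-ax}=a^2e^{-ax}-\theta\,a\big(a+\tfrac12\big)e^{-(a+1)x}.
\end{equation}

Next we expand (\ref{basic}). The function $e^{\gamma\xi}m(\xi)$ is $2\pi i$-periodic on $\{\Re\xi>\Re\xi_*\}$. With $z=g(\xi)$ it equals $e^{\gamma(\zeta(z)-z)}\cdot e^{\gamma z}n(z)\cdot p(z)$, so it has a non-zero limit as $\Re\xi\to\infty$. Thus
$$
m(\xi)=\sum_{k\ge0}b_ke^{-(k+\gamma)\xi}\qquad(\Re\xi>\Re\xi_*),\qquad b_0\ne0 .
$$
In particular $e^{\gamma y}m(y)$ is bounded away from $0$ on $[0,\infty)$, and the numbers $I_j=\int_0^\infty e^{-(j+2\gamma)y}\,dy/m(y)$, $j\ge0$, are finite. For large real $x,x'$ equation (\ref{basic}) becomes
$$
\chi(g(x)+g(x'))=\sum_{k,l\ge0}b_kb_l\,I_{k+l}\,e^{-(k+\gamma)x-(l+\gamma)x'} .
$$
Applying $\mathcal L$ in $x$ or in $x'$ to the left-hand side gives the same result. Put $\beta_0=0$ and $\beta_k=\theta(k+\gamma-1)(k+\gamma-\frac12)b_{k-1}$ for $k\ge1$, and let $d_j=(j+2\gamma)I_j/I_{j-1}$. Comparing coefficients by means of (\ref{L}) we get
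$$
(k-l)\,d_{k+l}\,b_kb_l=\beta_kb_l-\beta_lb_k,\qquad k>l\ge0 .
$$
For $l=0$ this says $\beta_k=kd_kb_k$, so by induction no $b_k$ vanishes. For $l=1$ it then says $(k-1)d_{k+1}=kd_k-d_1$, that is, $(d_{k+1}-d_1)/k=(d_k-d_1)/(k-1)$. Hence $d_k$ is an affine function of $k$.

Finally consider
$$
a_j=(j+2\gamma)I_j=\int_0^\infty\frac{e^{-t}\,dt}{m\big(t/(j+2\gamma)\big)} .
$$
This sequence decreases strictly to $1/m_0$, which is positive by Lemma \ref{finite}. On the other hand $a_k/a_{k-1}=d_k/(k+2\gamma-1)$. For affine $d_k$ the product of these ratios has a finite positive limit only if $d_k=k+2\gamma-1$ for all $k$. Then $(a_j)$ is constant, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $A\ne\Pi$ and $A*A$ be Archimedean. By Lemma \ref{bounded} the function $pq$ is unbounded on $[1,\infty)$, so Lemma \ref{unbounded} gives $A=A_c$. The converse follows from $\Pi*\Pi=\Pi$ and Theorem \ref{exceptional}.
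\end{proof}

\subsection{Star-closed families}

\begin{Theorem}\label{closed}
Let $A\ne\Pi$ be Archimedean. If $A^{*2}$ is Archimedean, then neither $A^{*3}$ nor $A^{*4}$ is. In particular:
\begin{enumerate}
\item $\{\Pi\}$ is the only non-empty star-closed family of Archimedean copulas.
\item Let $(X_s)$ be a stationary real-valued Markov process, in discrete or continuous time, with continuous marginal distribution function. If $(X_0,X_t)$, $(X_0,X_{2t})$ and $(X_0,X_{3t})$ have Archimedean copulas for some $t>0$, then $X_0$ and $X_t$ are independent.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Theorem \ref{main} we have $A=A_c$, and $A_c^{*3}$ is not Archimedean by Theorem \ref{exceptional}. The second assertion of that theorem shows that $A_c^{*2}$ is neither $\Pi$ nor any $A_{c'}$. So its square is not Archimedean, again by Theorem \ref{main}. Both consequences follow, the second because the copula of $(X_0,X_{jt})$ is the $j$-th star power of the copula of $(X_0,X_t)$.
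\end{proof}

Admitting $M$, or more generally all associative copulas, adds only the obvious examples. Recall that the associative copulas are exactly the ordinal sums of Archimedean copulas, and that an associative copula $A$ is Archimedean if, and only if, $A(u,u)<u$ on $(0,1)$ (see \cite{KMP,Ne}).

\begin{Theorem}\label{assoc}
For an associative copula $A$ the square $A*A$ is associative if, and only if, each Archimedean summand of $A$ is $\Pi$, $W$ or some $A_c$. Every star-closed family of associative copulas consists of ordinal sums of copies of $\Pi$ and $W$.
\end{Theorem}

\begin{proof}
The copula $A*A$ is the ordinal sum of the squares of the summands of $A$ (see \cite[Proposition 4.2]{DKS}), and an ordinal sum is associative exactly if all its summands are. Let $B$ be an Archimedean summand with generator $\psi$. If $(B*B)(\psi(x),\psi(x))=\psi(x)$ for some $x\in(0,x_\psi)$, then (\ref{AA}) gives $m(x+y)=m(y)$ for almost every $y<x_\psi-x$. By monotonicity $m$ is constant on $(0,x_\psi)$, so $B=W$, whose square $M$ is associative. Otherwise $B*B$ is associative if, and only if, it is Archimedean, and Theorem \ref{main} applies.

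If a member of a star-closed family had a summand $A_c$, its square would have the Archimedean summand $A_c^{*2}$. By Theorem \ref{exceptional} this copula is not in the above list.
\end{proof}

\begin{remark}\label{open}
Theorem \ref{main} concerns equal factors, and its proof depends on the positive semidefiniteness of $A*A$. For different Archimedean factors further solutions exist: one factor may be $\Pi$, and $W*F_\theta=F_{-\theta}$ holds for the Frank copulas $F_\theta$. We do not know a complete list of the pairs of Archimedean copulas with Archimedean product.
\end{remark}

\section{The star product of Extreme Value copulas}

For EV copulas homogeneity allows us to handle arbitrary pairs. As in the proof of \cite[Proposition 5]{DE}, the conclusion is drawn from the dependence of an identity on a scale parameter.

Let $A$ and $B$ be EV copulas, and let $a$ and $b$ be the right derivatives of $t\mapsto\ell_A(1,t)$ and $t\mapsto\ell_B(t,1)$. Both are non-decreasing, take values in $[0,1]$ and tend to $1$ at infinity. For $x,y>0$ and $s\ge0$ put
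\begin{align*}
f_{x,y}(s)&=\ell_A(x,s)+\ell_B(s,y)-s,\\
R_{x,y}(s)&=\min\big\{a(s/x)\,b(s/y),\ (1-a(s/x))(1-b(s/y))\big\}.
\end{align*}

\begin{Lemma}\label{evformula}
For all $x,y>0$ we have
$$
(A*B)(e^{-x},e^{-y})=\exp\big(-\min f_{x,y}\big)+\int_0^\infty R_{x,y}(s)\,e^{-f_{x,y}(s)}\,ds .
$$
\end{Lemma}

\begin{proof}
Write $f=f_{x,y}$. Substituting $e^{-s}$ for the variable of integration in (\ref{star}), the left-hand side becomes $\int_0^\infty a(s/x)b(s/y)e^{-f(s)}ds$. The function $f$ is convex with $f(s)\ge s$, and its right derivative is $f'(s)=a(s/x)+b(s/y)-1$. Therefore $a(s/x)b(s/y)=\max\{f'(s),0\}+R_{x,y}(s)$, and $\int_0^\infty\max\{f',0\}e^{-f}ds=e^{-\min f}$.
\end{proof}

\begin{Theorem}\label{ev}
The following two conditions are equivalent for EV copulas $A$ and $B$:
\begin{enumerate}
\item $A*B$ is an EV copula.
\item $A=M_{\alpha,1}$ or $B=M_{1,\alpha}$ for some $\alpha\in[0,1]$.
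\end{enumerate}
In this case $(A*B)(u,v)$ equals $u^{1-\alpha}B(u^\alpha,v)$ or $v^{1-\alpha}A(u,v^\alpha)$, respectively.
\end{Theorem}

\begin{proof}
Suppose that $A*B$ is an EV copula. Fix $x,y>0$ and write $f=f_{x,y}$, $f_*=\min f$ and $\ell=\ell_{A*B}(x,y)$. Applying Lemma \ref{evformula} at $(tx,ty)$ and using homogeneity we get
$$
e^{t(f_*-\ell)}=1+t\int_0^\infty R_{x,y}(s)\,e^{-t(f(s)-f_*)}\,ds .
$$
For $t\ge1$ the right-hand side lies between $1$ and $1+Ct$. Hence $\ell=f_*$, and $R_{x,y}=0$ almost everywhere.

The sets $\{0<a<1\}$ and $\{0<b<1\}$ are intervals. If both had positive length, their dilations by suitable $x$ and $y$ would overlap in an interval, on which $R_{x,y}>0$. So $a$ or $b$ takes only the values $0$ and $1$. In the first case $\ell_A(1,t)=1+\max\{t-\alpha,0\}$, with $\alpha\le1$ because $\ell_A(1,t)\ge t$. This means $A=M_{\alpha,1}$. The second case gives $B=M_{1,\alpha}$.

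Conversely, if $A=M_{\alpha,1}$, then $R_{x,y}\equiv0$ and $f_{x,y}$ is minimal at $s=\alpha x$. Its minimum is $(1-\alpha)x+\ell_B(\alpha x,y)$, which gives the stated formula and shows that $A*B$ is an EV copula. The case $B=M_{1,\alpha}$ follows by transposition.
\end{proof}

The copula $M_{\alpha,1}$ is the lag-one copula of the max-autoregressive chain $X_{j+1}=\max\{\alpha X_j,(1-\alpha)Z_{j+1}\}$ with standard Fr\'echet marginals and innovations, and $M_{1,\alpha}$ belongs to its time reversal.

\begin{Theorem}\label{evclosed}
An EV copula $A$ has an EV square $A*A$ if, and only if, it belongs to one of the families
$$
\{M_{\alpha,1}:\alpha\in[0,1]\},\qquad\{M_{1,\alpha}:\alpha\in[0,1]\}.
$$
Both families are star-closed, and every star-closed family of EV copulas is contained in one of them.
\end{Theorem}

\begin{proof}
The first assertion is Theorem \ref{ev} with $B=A$. The same theorem gives $M_{\alpha,1}*M_{\beta,1}=M_{\alpha\beta,1}$ and the transposed identity. The two families intersect only in $\Pi$ and $M$. Hence, for $\alpha,\beta\in(0,1)$, Theorem \ref{ev} shows that $M_{1,\beta}*M_{\alpha,1}$ is not an EV copula, so a star-closed family of EV copulas cannot contain both factors.
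\end{proof}

In particular, the discrete-time characterization in \cite{DE} remains true for stationary Markov chains of which only the pairs $(X_0,X_1)$ and $(X_0,X_2)$ are assumed to be max-stable.

\begin{example}
The copulas $M_{\alpha,\alpha}$ are both lower semilinear and EV. For $\alpha,\beta\in(0,1)$ the product $M_{\alpha,\alpha}*M_{\beta,\beta}$ is always lower semilinear by \cite[Theorem 4.1]{MT}, and never an EV copula by Theorem \ref{ev}.
\end{example}

\end{document}
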